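# The Number of Facets of Integer and Mixed-Integer Hulls in Terms of the Number of Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast the number of facets of a mixed-integer hull can grow with the number $m$ of inequalities defining the underlying polytope. For fixed numbers $q\ge1$ of integer variables of fixed range and $k\ge2$ of continuous variables, the maximum has exact order $m^{\lfloor k/2\rfloor\tau}$, where $\tau=\min\{2^q,\lfloor (q+k)/2\rfloor,k-1\}$. For integer variables of unrestricted range and coefficients polynomial in $m$, the exponent is determined up to a factor that tends to 1 with the dimension. For pure integer programs in $n$ variables it is $n^2/4-O(n\log n)$, whereas for vertices it is $\lfloor n/2\rfloor$. Every facet can be derived from $2^q$ corners of the linear program. In pure integer programs with $n\ge8$, the corner polyhedra of all bases together may supply only a vanishing fraction of the facets.

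## INTRODUCTION

Let $P$ be a polytope given by $m$ inequalities in $n=q+k$ variables,

$$Ax\le b,\qquad x=(z,y),\quad z\in\mathbb R^q,\quad y\in\mathbb R^k, \tag{1}$$

where the entries of $A$ and $b$ are integers of absolute value at most $2^\varphi$, $\varphi\ge2$. Call $x$ *mixed-integer* if $z$ is integer, and let $Q$ be the convex hull of the mixed-integer points of $P$. The case $k=0$ is pure integer programming.

Gomory [9] begins with the observation that an integer program is a linear program over $Q$, whose size and degeneracy are unknown. He approaches $Q$ through the corner polyhedra, each of which keeps only the $n$ inequalities of one basis. This leaves two questions. How many facets can $Q$ have? How many of them do the corners account for?

For vertices the answer is known. In fixed dimension a pure integer hull has $O(m^n\varphi^{n-1})$ vertices [7], and the power of $\varphi$ is best possible [3]. Chirkov lowered the power of $m$ to $\lfloor n/2\rfloor$ and showed that this too is best possible; see Zolotykh's survey [13]. McMullen's upper bound theorem [12] then gives

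$$O\big(m^{\lfloor n/2\rfloor^2}\varphi^{(n-1)\lfloor n/2\rfloor}\big) \tag{2}$$

facets. The survey ends by asking whether (2) can be attained. Recent work on the edges of corner polyhedra [5] concerns the power of $\varphi$. Here we study the power of $m$. We know of no earlier example in which it grows faster than linearly with $n$.

Our results show that each integer variable can roughly square the number of facets, until about $\log_2 n$ of them have been introduced.

(i) For fixed $q\ge1$ and $k\ge2$, with $z$ confined to a fixed box $[0,U]^q$, $U\ge1$, the maximum number of facets has exact order
$$m^{\lfloor k/2\rfloor\min\{2^q,\ \lfloor n/2\rfloor,\ k-1\}}.$$

(ii) For fixed $n\ge4$ and $q\ge1$, with no restriction on the range of $z$ and with $\varphi=O(\log m)$, the exponent of $m$ is
$$\big(1-O(\tfrac{\log n}{n})\big)\,\lfloor n/2\rfloor\min\{2^q,\lfloor n/2\rfloor\}.$$
Thus the power of $m$ in (2) is asymptotically attained. For $n=5$ it is attained exactly.

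(iii) For 0–1 variables the law holds uniformly in the dimension. If $n\ge32$, $1\le q\le n/2$, and $m/n$ exceeds an absolute constant, the maximum is $(m/n)^{\Theta(n\min\{2^q,n\})}$.

We do not determine the exact exponent in (ii), and we do not improve the power of $\varphi$ in (2).

The paper has three parts. Section 1 shows that $2^q$ corners suffice for each facet, and derives the upper bounds. Section 2 constructs polytopes whose hulls have many facets. Section 3 combines the two and draws the consequences for corner polyhedra. An appendix gives an example and a table.

Several ingredients are borrowed. Theorem 1 is a relative of Hoffman's mixed-integer Helly theorem [11] and of the derivation of split cuts from single bases [2]. Its useful feature is that the inequalities are grouped by vertices of $P$. Polytopes with $m$ facets whose plane shadows have order $m^{\lfloor k/2\rfloor}$ vertices are due to Amenta and Ziegler [1]. Lemma 4 is an explicit integer version, which folds a parabola much as Ben-Tal and Nemirovski [4] fold a circle. Placing polytopes in parallel slices is the usual Cayley construction. It is known that two slices can already produce exponentially many facets as the dimension grows [6].

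## 1. CORNERS AND UPPER BOUNDS

### A. Preliminaries

A *facet* is a face of codimension one in the affine hull; Gomory calls these simply faces. Except in Section 3D, implied constants depend only on the dimensions and on $U$. The *slice* of $P$ at $z$ is $P_z=\{y:(z,y)\in P\}$.

We use three published results.

* **Upper bound theorem** [12]. A polytope in $\mathbb R^d$, $d\ge2$, with at most $N$ vertices, or at most $N$ facets, has $O(N^{\lfloor d/2\rfloor})$ faces.
* **Doignon's theorem** [8]. If finitely many convex sets in $\mathbb R^q$ have no common integer point, then some subfamily of at most $2^q$ of them has none.
* **Vertices of integer hulls** [7]. For $k=0$, $Q$ has $O(m^n\varphi^{n-1})$ vertices.

A *basis* $B$ of a system in $d$ variables is a set of $d$ inequalities with independent left-hand sides. It defines a cone $C_B$, the *corner*.

**LEMMA 1.** *A nonempty polytope given by $m$ inequalities in $\mathbb R^d$, $d\ge 2$, has a family $\mathscr B$ of $O(m^{\lfloor d/2\rfloor})$ feasible bases such that every inequality valid for the polytope is valid for some $C_B$, $B\in\mathscr B$.*

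*Proof.* Add $\varepsilon^i$ to the $i$th right-hand side. For small $\varepsilon>0$ the resulting polytope is simple, and the set $\mathscr B$ of bases of its vertices does not depend on $\varepsilon$. The upper bound theorem bounds $|\mathscr B|$. These bases remain feasible at $\varepsilon=0$. For every linear objective one of them is dual feasible, so the optimum over its corner equals the optimum over the polytope. ∎

**LEMMA 2.** *$Q$ has $O(m^{\lfloor n/2\rfloor}\varphi^{n-1})$ vertices.*

*Proof.* By a result of Chirkov (see [13, Section 1]), $P$ is a union of $O(m^{\lfloor n/2\rfloor})$ simplices spanned by its vertices. Each simplex is given by $O(1)$ integer inequalities with $O(\varphi)$ bits. Each vertex of $Q$ is a vertex of the mixed-integer hull of one of these simplices.

Fix a simplex, and let $\Delta$ be the product of the absolute values of the nonzero $k\times k$ minors in its $y$-columns. For integer $z$, the vertices of its slice lie in $\Delta^{-1}\mathbb Z^k$. As in [10], the substitution $y=y'/\Delta$ therefore turns its mixed-integer hull into a pure integer hull. The new data have $O(\varphi)$ bits, so this hull has $O(\varphi^{n-1})$ vertices. ∎

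### B. Deriving an Inequality from $2^q$ Corners

Assume $P\neq\emptyset$ and $n\ge2$, and fix a family $\mathscr B$ for $P$ as in Lemma 1.

**THEOREM 1.** *If $w\cdot x\ge\beta$ is valid for $Q$, then it holds at all mixed-integer points of an intersection of at most $2^q$ corners $C_B$, $B\in\mathscr B$.*

*Proof.* For $B\in\mathscr B$ define the convex set

$$S_B=\{z:\ \text{there is a } y \text{ with } (z,y)\in C_B,\ w\cdot(z,y)<\beta\}. \tag{3}$$

Fix an integer $z$, and consider the flat $\{z\}\times\mathbb R^k$.

If $P_z$ is empty, Farkas' lemma gives a nonnegative combination of (1) that fails everywhere on this flat. Otherwise the minimum $\gamma$ of $w\cdot x$ over the slice is at least $\beta$. Linear programming duality then gives a nonnegative combination of (1) that reads $w\cdot x\ge\gamma$ on the flat.

In both cases some inequality valid for $P$ excludes all points of the flat with $w\cdot x<\beta$. By Lemma 1 this inequality is valid for some $C_B$, and so $z\notin S_B$.

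Hence the sets $S_B$ have no common integer point. By Doignon's theorem, some $S_{B_1},\dots,S_{B_t}$ with $t\le2^q$ have none. Let $(z,y)$ be a mixed-integer point of all the $C_{B_i}$. Then $z\notin S_{B_i}$ for some $i$, which gives $w\cdot(z,y)\ge\beta$. ∎

### C. Counting Faces

We say that a face of $Q$ *comes from* a subsystem of (1) if it can be defined by an inequality that holds at all mixed-integer points of the subsystem.

**LEMMA 3.** *For fixed $j$, at most $O(\varphi^{(n-1)\lfloor n/2\rfloor})$ faces of $Q$ come from any one subsystem of $j$ inequalities.*

*Proof.* Add to the subsystem a box that contains $P$ and has integer bounds with $O(\varphi)$ bits. Let $Q'\supset Q$ be the resulting mixed-integer hull. By Lemma 2 and the upper bound theorem, $Q'$ has $O(\varphi^{(n-1)\lfloor n/2\rfloor})$ faces. An inequality valid for the mixed-integer points of the subsystem defines a face $F'$ of $Q'$. The face that it defines in $Q$ is $Q\cap F'$, and so is determined by $F'$. ∎

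**THEOREM 2.** *Let $n\ge2$ and $\mu=\min\{2^q,\lfloor n/2\rfloor\}$. Then $Q$ has*
$$O\big(m^{\mu\lfloor n/2\rfloor}\varphi^{(n-1)\lfloor n/2\rfloor}\big)$$
*faces.*

*Proof.* The bound with $\mu=\lfloor n/2\rfloor$ follows from Lemma 2 and the upper bound theorem. By Theorem 1, every face comes from a union of at most $2^q$ bases in $\mathscr B$. There are $O(m^{2^q\lfloor n/2\rfloor})$ such unions, and Lemma 3 applies to each. ∎

When the integer variables have fixed range, the size of the coefficients plays no role.

**THEOREM 3.** *Let $q\ge1$, $k\ge2$, and $P\subset[0,U]^q\times\mathbb R^k$. Put*
$$r=\lfloor k/2\rfloor,\qquad \tau=\min\{2^q,\ \lfloor n/2\rfloor,\ k-1\}. \tag{4}$$
*Then $Q$ has $O(m^{r\tau})$ faces.*

*Proof.* There are $O(1)$ nonempty slices at integer $z$, and each has $O(m^r)$ faces. We prove one bound for each term in the minimum.

(a) $Q$ has $O(m^r)$ vertices, and hence $O(m^{r\lfloor n/2\rfloor})$ faces.

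(b) Consider the face of $Q$ minimizing $w\cdot x$, and let $u$ be the $y$-part of $w$. This face is the convex hull of the $u$-minimal faces of some of the slices. All these minimal faces are determined by the signs of $u$ on the $O(m^r)$ edge directions of the slices. A set of $N$ hyperplanes through the origin of $\mathbb R^k$ yields $O(N^{k-1})$ sign patterns. There are $O(1)$ subsets of slices, so $Q$ has $O(m^{r(k-1)})$ faces.

(c) Apply Lemma 1 in $\mathbb R^k$ to each nonempty integer slice. This gives $O(m^r)$ sets $B$ in all, each consisting of $k$ inequalities of (1). Let $C_B\subset\mathbb R^n$ be the polyhedron defined by $B$. For an inequality valid for $Q$, define $S_B$ by (3).

Let $\bar P$ be the projection of $P$ to $z$-space. Each integer point of $\bar P$ lies outside some $S_B$. By Doignon's theorem there are $B_1,\dots,B_t$, $t\le2^q$, such that the inequality holds on

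$$X=\{(z,y)\in C_{B_1}\cap\dots\cap C_{B_t}:\ z\in\bar P\cap\mathbb Z^q,\ y\in\Gamma\}.$$

Here $\Gamma$ is a fixed box containing all slices of $P$. The set $X$ is a union of $O(1)$ polytopes with $O(1)$ vertices each. Thus its convex hull, which contains $Q$, has $O(1)$ faces. As in Lemma 3, each choice of $B_1,\dots,B_t$ accounts for $O(1)$ faces of $Q$. The total is $O(m^{r2^q})$. ∎

## 2. POLYHEDRA WITH MANY FACETS

The plan is to place in each of $\tau$ slices a $k$-dimensional polytope with $O(m)$ facets and a complicated shadow. We flatten each polytope until it nearly coincides with its shadow. The shadows are positioned so that any choice of one lower facet from each extends to a facet of the hull.

### A. A Parabola Described by Few Inequalities

Let $\psi$ be the piecewise linear function that agrees with $X^2$ at the integers:

$$\psi(X)=\max_{a\in\mathbb Z}\ \{(2a+1)X-a(a+1)\}. \tag{5}$$

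The difference $\psi(X)-X^2$ is even and has period 1.

**LEMMA 4.** *For integers $M\ge2$ and $r\ge1$ there is a polytope $E(r)\subset[0,M^{2r}]^{2r}$, given by at most $r(M+4)$ inequalities with integer coefficients of absolute value at most $2M^{2r}$, whose last two coordinates $X,Y$ have these properties:*

(i) *$0\le X\le M^r$ and $Y\ge\psi(X)$ on $E(r)$;*

(ii) *for every integer $a\in[0,M^r]$ there is an integer point of $E(r)$ with $(X,Y)=(a,a^2)$.*

*Proof.* For $r=1$ use $0\le X\le M$, $Y\le M^2$, and $Y\ge(2a+1)X-a(a+1)$ for $0\le a<M$.

Given $E(r)$, put $N=M^r$. Introduce new variables $X',Y'$ with $0\le X'\le MN$ and $Y'\le(MN)^2$. For $c=0,N,2N,\dots,MN$ add the inequality

$$Y'\ge 2cX'-c^2+\begin{cases}Y,& c/N\text{ even},\\ Y-2NX+N^2,& c/N\text{ odd}.\end{cases} \tag{6}$$

This defines $E(r+1)$, with $M+4$ new inequalities.

The point $X'$ lies between two consecutive values of $c$. Let $t\in[0,N]$ be its distance from the one with $c/N$ even. Its distance from the other is $N-t$. Since $2cX'-c^2=X'^2-(X'-c)^2$, these two instances of (6) read

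$$Y'-X'^2\ge Y-t^2,\qquad Y'-X'^2\ge Y+2N(t-X)-t^2 .$$

The slopes of $\psi$ on $[0,N]$ lie between $0$ and $2N$. If $X\ge t$, then $Y\ge\psi(t)$. If $X<t$, then $Y+2N(t-X)\ge\psi(t)$. In either case
$$Y'-X'^2\ge\psi(t)-t^2=\psi(X')-X'^2,$$
which proves (i).

For (ii), let $X'$ be an integer and $Y'=X'^2$. Take an integer point of $E(r)$ with $(X,Y)=(t,t^2)$. Then (6) says $(X'-c)^2\ge t^2$ for even $c/N$, and $(X'-c)^2\ge(N-t)^2$ for odd $c/N$. Both statements are true. ∎

### B. Joining Parabolas

Take points $o_1,\dots,o_s$ and vectors $e_{ij}$, $1\le j\le c_i$, in $\mathbb R^{d-1}$; we allow $c_i=0$. Call them a *frame* if the points $o_i$ and $o_i+e_{ij}$ are $d$ affinely independent points. Given integers $N_{ij}\ge2$, define subsets of $\mathbb R^{d-1}\times\mathbb R$ by

$$K_i=\Big\{\Big(o_i+\sum_jX_je_{ij},\ \eta\Big):\ 0\le X_j\le N_{ij},\ \ \eta\ge\sum_j\psi(X_j)\Big\}.$$

The *marked points* are the points of the $K_i$ at which all $X_j$ are integers and $\eta=\sum_jX_j^2$. Let $K$ be the convex hull of the $K_i$.

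**LEMMA 5.** *For each frame with some $c_i>0$ there is a constant $\varepsilon_0>0$ with the following property. Let $N\ge\max N_{ij}$ and $\varepsilon=\varepsilon_0N^{-3}$. Suppose that $Q$ is a polytope, every point of $Q$ is within $\varepsilon$ of $K$, and every marked point is within $\varepsilon$ of $Q$. Then $Q$ is $d$-dimensional and has at least $\prod_{i,j}N_{ij}$ facets.*

*Proof.* Constants here depend only on the frame. Choose integers $0\le a_{ij}<N_{ij}$, and write $a=(a_{ij})$. Because we have a frame, there is a unique affine function $h_a$ on $\mathbb R^{d-1}$ such that, for every $i$,

$$h_a\Big(o_i+\sum_jX_je_{ij}\Big)=\sum_j\big[(2a_{ij}+1)X_j-a_{ij}(a_{ij}+1)\big]. \tag{7}$$

Its coefficients are $O(N^2)$. By (5), $\eta\ge h_a$ on $K$. Equality holds at the $d$ marked points lying above

$$u_{i0}=o_i+\sum_ja_{ij}e_{ij},\qquad u_{ij}=u_{i0}+e_{ij}.$$

The vectors $(o_i,1)$ and $(e_{ij},0)$ form a fixed basis of $\mathbb R^d$. They are linear combinations of the vectors $(u,1)$ with coefficients $O(N)$. So the matrix with rows $(u,1)$ has an inverse with entries $O(N)$.

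Choose points $(u',\eta')$ of $Q$ within $\varepsilon$ of these $d$ marked points. If $\varepsilon_0$ is small, the matrix with rows $(u',1)$ also has an inverse with entries $O(N)$. For some $\delta=O(N^2\varepsilon)$ we have

$$\eta\ge h_a-\delta\ \text{ on }Q,\qquad |\eta'-h_a(u')|\le\delta\ \text{ at the chosen points}.$$

Let $f$ be the convex piecewise linear function whose graph is the lower boundary of $Q$. Let $\bar u$ be the average of the $u'$, and let $h$ be an affine piece of $f$ with $h(\bar u)=f(\bar u)$. The $d$ numbers $\eta'-h(u')$ are nonnegative. Their average is at most
$$h_a(\bar u)+\delta-f(\bar u)\le2\delta.$$
It follows that $|h(u')-h_a(u')|\le(2d+1)\delta$ at each $u'$. The coefficients of $h-h_a$ are therefore $O(N\delta)=O(\varepsilon_0)$.

Take $\varepsilon_0$ so small that the slope of $h$ along each $e_{ij}$ differs from $2a_{ij}+1$ by less than 1. Then $h$ determines $a$, so $f$ has at least $\prod N_{ij}\ge2$ affine pieces. Hence $Q$ is $d$-dimensional, and each piece gives a facet. ∎

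### C. The Construction

**THEOREM 4.** *Let $q\ge1$, $k\ge2$, $M\ge2$, and let $r,\tau$ be as in (4). There is a polytope $P\subset[0,1]^q\times\mathbb R^k$, given by at most $\tau r(M+4)+2^{q+2}n$ inequalities, such that every polytope $Q'$ with*

$$\operatorname{conv}(P\cap\mathbb Z^n)\subset Q'\subset\operatorname{conv}\{(z,y)\in P:\ z\in\{0,1\}^q\} \tag{8}$$

*has at least $M^{r\tau}$ facets. For fixed $q$ and $k$, the data are integers bounded by a fixed power of $M$.*

*Proof.* We first choose a frame, then the slices, and then the inequalities.

*The frame.* Put $s=\max\{\tau,q+1\}$, so that $s\le2^q$. We claim that
$$\tau\le n-s\le r\tau .$$
The left inequality follows from $\tau\le n/2$ if $s=\tau$, and from $\tau\le k-1$ if $s=q+1$. For the right inequality, note that $n-s\le k-1$. If $\tau\ge2$, then $k-1\le2r\le r\tau$. If $\tau=1$, then $k=2$ and $k-1=r$.

We can therefore choose integers $c_1,\dots,c_\tau\in[1,r]$ with sum $n-s$. Put $c_i=0$ for $\tau<i\le s$.

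Choose distinct points $z_1,\dots,z_s\in\{0,1\}^q$, the first $q+1$ of them affinely independent. Write $y=(\xi,\eta)$ with $\xi\in\mathbb R^{k-1}$. Put $o_i=(z_i,\xi_i)$ and $e_{ij}=(0,\xi_{ij})$, where $\xi_i=0$ for $i\le q+1$. The remaining vectors $\xi_i$ and the vectors $\xi_{ij}$ number
$$(s-q-1)+(n-s)=k-1,$$
and we let them be the distinct unit vectors of $\mathbb R^{k-1}$. This gives a frame in $\mathbb R^{n-1}$.

For $i\le\tau$, split $r$ into $c_i$ positive integers $r_{ij}$, and put $N_{ij}=M^{r_{ij}}$. Then $\prod N_{ij}=M^{r\tau}$.

*The slices.* For $i\le\tau$ let

$$E_i=E(r_{i1})\times\dots\times E(r_{ic_i})\times[0,1]^{k-2r}\subset\mathbb R^k .$$

For $v\in E_i$, let $X_j(v),Y_j(v)$ be the last two coordinates of the $j$th factor. Define a linear map of $\mathbb R^k$ by

$$L_i(v)=\Big(\sum_jX_j(v)\,\xi_{ij},\ \sum_jY_j(v)\Big).$$

For $i>\tau$ put $E_i=\{0\}$ and $L_i=0$. For an integer $R\ge2$ put

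$$S_i=\{R(\xi_i,0)+RL_i(v)+v:\ v\in E_i\}. \tag{9}$$

The integer matrix $RL_i+I$ has determinant congruent to 1 modulo $R$, so it is invertible. Thus $S_i$ needs no more inequalities than $E_i$. This number is at most $r(M+4)+2$ for $i\le\tau$, and $2k$ for $i>\tau$. The map (9) takes integer points to integer points.

*The inequalities.* For $z'\in\{0,1\}^q$, let $H(z,z')$ be the affine function of $z$ that equals the Hamming distance to $z'$ on $\{0,1\}^q$. Define $P$ by the following inequalities:

* $0\le z\le1$, and integer bounds on $y$ describing a box that contains all the $S_i$;
* $\alpha\cdot y\le\beta+T\,H(z,z_i)$, for each inequality $\alpha\cdot y\le\beta$ of each $S_i$;
* $H(z,z')\ge1$, for each $z'\in\{0,1\}^q$ other than $z_1,\dots,z_s$.

Here $T$ is an integer so large that $\alpha\cdot y\le\beta+T$ throughout the box. The slice of $P$ at $z_i$ is $S_i$, and all other integer slices are empty. The number of inequalities is at most
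$$\tau r(M+4)+2k\,2^q+2n+2^q\le\tau r(M+4)+2^{q+2}n.$$

*The facets.* Let $Q'$ satisfy (8), and divide the $y$-coordinates by $R$. By Lemma 4(i) and (9), every point of the rescaled $Q'$ is within $M^{2r}/R$ of $K$ in the maximum norm. By Lemma 4(ii), every marked point is within the same distance of a rescaled integer point of $P$.

Lemma 5 applies with $N=M^r$ and $R=CM^{5r}$, where $C$ is an integer depending only on $q$ and $k$. It gives $M^{r\tau}$ facets. With this $R$, Cramer's rule bounds all the data by a fixed power of $M$. ∎

## 3. THE SIZE OF THE HULL

### A. Integer Variables of Fixed Range

**THEOREM 5.** *Fix $q\ge1$, $k\ge2$, and $U\ge1$. Over all polytopes $P\subset[0,U]^q\times\mathbb R^k$ given by $m$ inequalities, the maximum number of facets of $Q$ is*

$$\Theta\Big(m^{\lfloor k/2\rfloor\cdot\min\{2^q,\ \lfloor (q+k)/2\rfloor,\ k-1\}}\Big).$$

*The same holds for the total number of faces.*

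*Proof.* Theorem 3 is the upper bound. For the lower bound use Theorem 4 with $M$ proportional to $m$, adding redundant inequalities if necessary. ∎

With $k$ large, one, two, and three 0–1 variables give the exponents $2\lfloor k/2\rfloor$, $4\lfloor k/2\rfloor$, and $8\lfloor k/2\rfloor$. In each case the exponent for vertices is at most $\lfloor k/2\rfloor$.

### B. General and Pure Integer Programs

**THEOREM 6.** *Fix $n\ge4$ and $1\le q\le n$. Put*

$$\mu=\min\{2^q,\lfloor n/2\rfloor\},\qquad p=\lceil\log_2\mu\rceil,\qquad \lambda=\mu\Big\lfloor\frac{n-p}{2}\Big\rfloor .$$

*Every hull $Q$ has $O(m^{\mu\lfloor n/2\rfloor}\varphi^{(n-1)\lfloor n/2\rfloor})$ facets. For all large $m$ there is a system (1) with $\varphi=O(\log m)$ whose hull has $\Omega(m^\lambda)$ facets.*

*Proof.* The upper bound is Theorem 2. For the lower bound, note that $1\le p\le q$ and $p\le\lfloor n/2\rfloor-1$. Apply Theorem 4 with $p$ and $n-p$ in place of $q$ and $k$. Its parameter $\tau$ is at least $\mu$, since $2^p\ge\mu$ and $n-p-1\ge\lfloor n/2\rfloor$. The hull obtained by requiring the first $q$ variables to be integer satisfies (8). ∎

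The two exponents have ratio $1-O(\log n/n)$, uniformly in $q$. They are equal when $n$ is odd and $p=1$. This covers one integer variable in odd dimension, with exponent $n-1$, and every $q$ in dimension 5, with exponent 4.

**COROLLARY 1.** *For fixed $n\ge4$ there are pure integer programs with $m$ inequalities, and coefficients polynomial in $m$, whose hulls have*

$$\Omega\Big(m^{\lfloor n/2\rfloor\,\lfloor(n-\lceil\log_2\lfloor n/2\rfloor\rceil)/2\rfloor}\Big)$$

*facets. The exponent is $n^2/4-O(n\log n)$.*

These polyhedra are also highly degenerate. By Lemma 2 they have $O(m^{\lfloor n/2\rfloor}\log^{n-1}m)$ vertices. So the average vertex lies on $\Omega(m^{\lambda-\lfloor n/2\rfloor}/\log^{n-1}m)$ facets.

### C. What the Corner Polyhedra Miss

**COROLLARY 2.** *For the systems of Theorem 6 the following fractions tend to zero as $m\to\infty$.*

(i) *For any fixed $j<\lambda$, the fraction of facets that come from some subsystem of $j$ inequalities.*

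(ii) *If $q\ge2$ and $n\ge8$, the fraction of facets that are valid for the corner polyhedron of some basis, feasible or not.*

(iii) *If $n\ge2^q(q+2)$, the fraction of facets that can be derived as in Theorem 1 from fewer than $2^q$ corners in $\mathscr B$.*

*Proof.* Since $\varphi=O(\log m)$, Lemma 3 shows that a subsystem of bounded size supplies at most a fixed power of $\log m$ facets. There are at most $m^j$ subsystems of $j$ inequalities, which proves (i).

Under the hypotheses of (ii) we have $\mu\ge4$ and $n\ge2p+3$. Thus $\lambda\ge2(n-p-1)>n$, and (i) applies with $j=n$.

In (iii) we have $\mu=2^q$ and $p=q$. There are $O(m^{(2^q-1)\lfloor n/2\rfloor})$ sets of fewer than $2^q$ corners in $\mathscr B$. This exponent is less than $\lambda$, because

$$2^q\big(\lfloor n/2\rfloor-\lfloor(n-q)/2\rfloor\big)\le2^{q-1}(q+1)<\lfloor n/2\rfloor .\qquad ∎$$

So the number $2^q$ in Theorem 1 cannot be reduced. In these examples it is needed for almost every facet.

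### D. Growing Dimension

The construction of Theorem 4 spends separate inequalities on each slice. When the dimension grows, the slices can share them. In this subsection all constants are absolute.

**THEOREM 7.** *There is a constant $C$ such that, for $n\ge32$, $1\le q\le n/2$, and $m\ge Cn$, the maximum number of facets of $Q$, over polytopes $P\subset[0,1]^q\times\mathbb R^k$ given by $m$ inequalities, is*

$$(m/n)^{\Theta(n\min\{2^q,\,n\})}.$$

*Proof.* Each slice has at most $N=(em/n)^n$ nonempty faces. A facet of $Q$ is determined by its intersections with the $2^q$ slices. It is also determined by at most $n$ of its vertices. So there are at most $\min\{(N+1)^{2^q},(2^qN)^n\}$ facets, which gives the upper bound.

For the lower bound it is enough to obtain $M^{\Omega(n\min\{2^q,n\})}$ facets from $O(nM)$ inequalities, for each $M\ge2$. We can then take $M$ proportional to $m/n$. For $q=1$ this is Theorem 4, so let $q\ge2$.

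Let $t=2^p$ be the largest power of 2 with $p\le q$ and $t\le k/4$. Then $t\ge4$ and $t\ge\min\{2^q,n/16\}$. Put
$$c=\lfloor(k-1)/t\rfloor-1,\qquad \rho=t/4 .$$
Then $t+tc+1\le k$ and $tc\ge k/2$.

We use the variables $z\in\{0,1\}^p$, $\ell\in\mathbb R^t$, $\xi\in\mathbb R^{t\times c}$, and $\eta\in\mathbb R$. Any remaining variables are simply confined to $[0,1]$. This multiplies the hull by a cube and loses no facets.

List $\{0,1\}^p$ as $z_1,\dots,z_t$, and impose
$$\ell\ge0,\qquad \sum_i\ell_i=1,\qquad \sum_i\ell_iz_i=z,$$
together with $0\le\xi_{ij}\le M^{2\rho}$ and $0\le\eta\le cM^{2\rho}$. At $z=z_i$ these force $\ell$ to be the $i$th unit vector.

For $\sigma\in\{0,1\}$, let $I_\sigma$ be the set of $i$ for which $z_i$ has first coordinate $\sigma$. Thus $|I_\sigma|=2\rho$. For a large number $R$, put $v^j=R\,(\xi_{ij})_{i\in I_{1-\sigma}}$, and consider the system

$$\begin{aligned}
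&v^j\in E(\rho),\qquad \sum_{i\in I_\sigma}\xi_{ij}=X(v^j) &&(1\le j\le c),\\
&\xi_{ij}\le M^\rho\ell_i &&(i\in I_\sigma,\ 1\le j\le c),\\
&\eta=\sum_jY(v^j).
\end{aligned} \tag{10}$$

Write its equations as pairs of inequalities. Add to each right-hand side a large multiple of the first coordinate of $z$ if $\sigma=0$, and of its complement if $\sigma=1$. Then (10) is in force exactly when that coordinate equals $\sigma$. The two systems, together with the other constraints, have $O(nM)$ inequalities.

In the slice $z=z_i$, with $i\in I_\sigma$, we have $\xi_{ij}=X(v^j)$ and $\eta=\sum_jY(v^j)$. The other rows of $\xi$ in $I_\sigma$ are zero. The rows in $I_{1-\sigma}$ tend to zero as $R\to\infty$. The $v^j$ range independently over $E(\rho)$.

Since $z$ is a linear function of $\ell$, we may work in the affine space $\{(\ell,\xi,\eta):\sum\ell_i=1\}$. Let $o_i$ be the point with $\xi=0$ and $\ell$ the $i$th unit vector. Let $e_{ij}$ be the unit vector of the coordinate $\xi_{ij}$. These form a frame. For large $R$, Lemma 4 shows that Lemma 5 applies with all $N_{ij}=M^\rho$. We obtain $M^{\rho tc}$ facets, and
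$$\rho tc\ge kt/8\ge nt/16.\qquad ∎$$

In particular, $O(n)$ inequalities and about $\log_2n$ binary variables can produce $2^{\Omega(n^2)}$ facets. A polytope with $O(n)$ inequalities has only $2^{O(n)}$ faces.

### E. Conclusion

For integer variables of fixed range, Theorem 5 settles the order of growth in $m$ for all $q\ge1$ and $k\ge2$. For unrestricted variables, the exponents in Theorem 6 may still differ, by at most $O(n\log n)$. The first open pure integer case is $n=4$, where the exponent lies between 2 and 4.

The examples have few vertices and many facets. This suggests that methods based on vertices, which Gomory called for at the end of [9], can work with a far smaller description of $Q$ than methods that list its facets.

## APPENDIX

### An Example

Take $q=1$ and $k=3$, with coordinates $(z,\xi_1,\xi_2,\eta)$. The two sets $K_i$ are

$$z=0,\quad \xi_2=0,\quad 0\le\xi_1\le M,\quad \eta\ge\psi(\xi_1),$$
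$$z=1,\quad \xi_1=0,\quad 0\le\xi_2\le M,\quad \eta\ge\psi(\xi_2).$$

Each needs $M+O(1)$ inequalities. Their convex hull has the $M^2$ facets

$$\eta\ge(2a+1)\xi_1+(2a'+1)\xi_2-a(a+1)(1-z)-a'(a'+1)z,\qquad 0\le a,a'<M .$$

In higher dimensions, Lemma 4 replaces $M$ by a power of $M$ in each slice, and each further slice contributes another such factor.

### Exponents of $m$ for Pure Integer Hulls

The middle row is the best value given by Theorem 4 over all choices of the number of 0–1 variables.

| $n$ | 3 | 4 | 5 | 6 | 8 | 10 | 12 | 20 | 100 |
|---|---|---|---|---|---|---|---|---|---|
| Vertices | 1 | 2 | 2 | 3 | 4 | 5 | 6 | 10 | 50 |
| Facets, lower bound | 1 | 2 | 4 | 6 | 12 | 16 | 24 | 80 | 2350 |
| Facets, upper bound | 1 | 4 | 4 | 9 | 16 | 25 | 36 | 100 | 2500 |
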